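Claude

*Autonomous unpublished manuscript*

UDC 517.98

# FIXED POINT SETS OF GAN OPERATORS AND AN ORDER-OPTIMAL SUBSTITUTE FOR THE METRIC PROJECTION

**Abstract.** Generalized averaged nonexpansive (GAN) operators with exponent $\lambda<2$ have a better local convergence rate than general averaged operators. We ask which constraint sets they can represent, and how efficiently. For $1<\lambda<2$, we show that a nonempty proper closed convex subset $C$ of a Hilbert space is the fixed point set of such an operator if and only if it is well-positioned. In finite dimensions, this means that $C$ contains no line. We determine how far a GAN operator fixing $C$ can move each point, up to a factor depending only on $\lambda$, and construct one operator that attains this bound everywhere. For bounded sets in dimension at least two, the modulus of convexity then gives the exact order of the optimal worst-case number of iterations. We apply the results to the CQ method and to matrix completion.

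**Key words:** *generalized averaged nonexpansive operator, fixed point set, well-positioned set, split feasibility*

**2020 Mathematical Subject Classification:** *47H09, 47H10, 52A05*

## 1. Introduction

Let $B\colon\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty, closed and convex. The split feasibility problem asks for a point

$$z\in C\quad\text{with}\quad Bz\in Q. \tag{1}$$

Byrne's CQ method [6] accesses the two sets through their metric projections. Later versions allow other operators with fixed point sets $C$ and $Q$, and their speed is governed by the regularity of these operators [7].

Lin and Xu [10] call an operator $G$ *$\mu$-generalized averaged nonexpansive ($\mu$-GAN) with exponent $\lambda$*, where $\lambda,\mu>0$, if

$$\|Gx-Gy\|^\lambda+\mu\|(I-G)x-(I-G)y\|^\lambda\leqslant\|x-y\|^\lambda\quad\text{for all }x,y. \tag{2}$$

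When $G$ has a fixed point, the steps of its Picard iteration have length $o(k^{-1/\lambda})$. Exponent $2$ gives the averaged operators, so the gain occurs for $\lambda<2$. Gautam and Vineet [8] study (1) when $C$ and $Q$ are fixed point sets of GAN operators. Their formulation raises a question: *which sets can be presented in this way with $\lambda<2$, and which operator should replace the projection?*

The basic examples with exponent below two in [10, Section 3] either act on the real line or have at most one fixed point. It is also noted there that projections need not have exponent $1$. In fact, exponent $1$ makes $I-G$ $\delta$-monotone in the sense of Kovalev [9], who proved that nonconstant $\delta$-monotone maps are injective in dimension at least two. At exponent $2$, every nonempty closed convex set occurs. In a separable space, every such set is even the set of minimizers of a $C^\infty$ convex function [2], but smoothness does not give (2) with $\lambda<2$. We know of no earlier description for $1<\lambda<2$.

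This paper settles that range. Let $\theta_C(x)$ be the cosine of the half-angle of the narrowest circular cone with vertex $x$ that contains $C$. We prove that the largest value of $\|x-Gx\|$, among $\mu$-GAN operators with exponent $\lambda\in(1,2)$ that fix $C$ pointwise, is comparable to

$$\min\big\{1,\ \mu^{-1/(\lambda-1)}\,\theta_C(x)^{(2-\lambda)/(\lambda-1)}\big\}\,d(x,C). \tag{3}$$

The constants depend only on $\lambda$, and a single operator serves for all $x$. The main step is to construct this operator for $\mu=1$. It is a gradient step for a weighted distance to $C$.

Section 2 collects the tools. Section 3 bounds the displacement of a GAN operator. Section 4 constructs the extremal operator and classifies fixed point sets for every $\lambda>0$ in dimension at least two. Section 5 derives convergence rates, and Section 6 treats matrix completion.

## 2. Preliminaries

This section rewrites (2) as a monotonicity condition and introduces the geometric quantities that we need. Throughout, $\mathcal H$ is a real Hilbert space, $C\subsetneq\mathcal H$ is nonempty, closed and convex, and $P_C$ is the metric projection. Unless stated otherwise, $1<\lambda<2$. We put

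$$q=\frac{\lambda}{\lambda-1},\qquad \beta=q-2=\frac{2-\lambda}{\lambda-1},$$

so that

$$(\beta+1)(\lambda-1)=1,\qquad(\beta+1)\lambda=q,\qquad\beta\lambda=q(2-\lambda). \tag{4}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\lambda$.

### 2.1. GAN operators and Fejér monotone sequences

Let $\mathcal G_\mu(C)$ be the class of operators $G\colon\mathcal H\to\mathcal H$ that satisfy (2) and $C\subseteq\operatorname{Fix}G$. GAN operators are nonexpansive, so their fixed point sets are closed and convex. A GAN operator is also GAN with every larger exponent [10, Proposition 3.4]. The proof of this fact is a scalar inequality and applies in any Hilbert space.

For $T\colon\mathcal H\to\mathcal H$ and $\kappa>0$, consider the condition

$$\langle Tx-Ty,x-y\rangle\geqslant\kappa\|Tx-Ty\|^\lambda\|x-y\|^{2-\lambda}\quad\text{for all }x,y. \tag{5}$$

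If $T$ satisfies (5) and $\tau>0$, then $\tau T$ satisfies it with constant $\kappa\tau^{1-\lambda}$.

**Lemma 1.** *Let $1\leqslant\lambda<2$ and $G=I-T$.*

*(i) If $G$ is $\mu$-GAN with exponent $\lambda$, then (5) holds with $\kappa=\mu/2$.*

*(ii) If (5) holds with $\kappa\geqslant2$, then $G$ is $(\kappa/2)$-GAN with exponent $\lambda$, and $\|Tx-Ty\|^2\leqslant\langle Tx-Ty,x-y\rangle$.*

**Proof.** For $x\neq y$, put

$$t=\frac{\|Tx-Ty\|}{\|x-y\|},\qquad g=\frac{\|Gx-Gy\|}{\|x-y\|},\qquad j=\frac{\langle Tx-Ty,x-y\rangle}{\|x-y\|^2}.$$

Then $g^2=1-2j+t^2$. In (i), we have $g\leqslant1$, so $2j\geqslant1-g^2\geqslant1-g^\lambda\geqslant\mu t^\lambda$.

In (ii), the inequalities $\kappa t^\lambda\leqslant j\leqslant t$ give $t\leqslant1$, and hence $t^2\leqslant j$. Therefore $g^2\leqslant1-\kappa t^\lambda$ and $g^\lambda\leqslant g\leqslant1-\kappa t^\lambda/2$. □

We use the following standard fact on Fejér monotone sequences [4, Theorem 2.16].

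**Proposition 1.** *Let $S$ be nonempty, closed and convex, and let $\|z_{k+1}-s\|\leqslant\|z_k-s\|$ for all $s\in S$ and all $k$. If $d(z_k,S)\to0$, then $z_k$ converges in norm to some $z\in S$, and $\|z_k-z\|\leqslant2d(z_k,S)$.*

For positive numbers $t,t',p,b$, Bernoulli's inequality gives

$$t'\leqslant t(1-bt^p)\quad\Longrightarrow\quad (t')^{-p}\geqslant t^{-p}+pb. \tag{6}$$

### 2.2. Well-positioned sets and chords

The next notion is due to Adly, Ernst and Théra; see [1].

**Definition 1.** *The set $C$ is well-positioned if there are $g,m\in\mathcal H$ such that*

$$\langle g,c-m\rangle\geqslant\|c-m\|\quad\text{for all }c\in C. \tag{7}$$

We need a quantitative version.

**Definition 2.** *For $x\notin C$, put*

$$\theta_C(x)=\sup_{\|u\|\leqslant1}\ \inf_{c\in C}\frac{\langle u,x-c\rangle}{\|x-c\|}\in[0,1].$$

*For $x\in C$, put $\theta_C(x)=1$.*

**Lemma 2.** *(i) For $x,x'\notin C$,*

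$$\theta_C(x)\geqslant\theta_C(x')\,\frac{d(x,C)}{d(x,C)+2\|x-x'\|}.$$

*(ii) The set $C$ is well-positioned if and only if $\theta_C(x)>0$ for some, equivalently every, $x\notin C$.*

*(iii) If $\dim\mathcal H<\infty$, then $C$ is well-positioned if and only if it contains no line.*

**Proof.** (i) Put $d=d(x,C)$, $R=\|x-x'\|$ and $\nu=(x-P_Cx)/d$. Suppose that $\langle u,x'-c\rangle\geqslant\theta\|x'-c\|$ on $C$, where $\|u\|\leqslant1$ and $0\leqslant\theta\leqslant1$. Then

$$\langle u,x-c\rangle\geqslant\theta\|x-c\|-2R,\qquad\langle\nu,x-c\rangle\geqslant d.$$

Use the vector $(du+2R\nu)/(d+2R)$ in the definition of $\theta_C(x)$.

(ii) If $x\notin C$ and $\theta_C(x)>0$, then (7) holds with $m=x$ and a suitable $g$. Conversely, we may assume that $\|g\|\geqslant1$ in (7). For $x=m-g$ and $c\in C$, we get

$$\langle g,c-x\rangle\geqslant\|c-m\|+\|g\|\geqslant\max\{1,\|c-x\|\}.$$

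Thus $x\notin C$ and $\theta_C(x)>0$. Part (i) passes from one point to all points.

(iii) Inequality (7) excludes lines. If $C$ contains no line, its recession cone is closed and pointed. Hence there is $g$ with $\|g\|>1$ and $\langle g,e\rangle>1$ for every unit recession direction $e$. By compactness, $\langle g,c\rangle-\|c\|$ is bounded below on $C$. Then (7) holds with $m=-tg$ for large $t$. □

**Definition 3.** *A chord of $C$ is a segment with endpoints in $C$. For $\varepsilon>0$, let $\omega_C(\varepsilon)$ be the supremum of the lengths of the chords whose midpoint $m$ satisfies $d(m,\mathcal H\setminus C)\leqslant\varepsilon$.*

Thus $\omega_C$ is a generalized inverse of the modulus of convexity of $C$. The first part of the next lemma is a version of the known fact that this modulus is at most quadratic; see [3].

**Lemma 3.** *Let $[c_1,c_2]$ be a chord of $C$ with midpoint $m$.*

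*(i) Let $u$ be a unit vector with $h=\sup_{c\in C}\langle u,c-m\rangle<\infty$, and let $L$ be the norm of the component of $c_1-c_2$ orthogonal to $u$. Then $\|c_1-c_2\|\leqslant L+2h$. For every integer $n\geqslant1$, there is a chord of length at least $L/n$ whose midpoint lies within $h/n^2$ of $\mathcal H\setminus C$ and within $2h$ of $[c_1,c_2]$.*

*(ii) If $d(m,\mathcal H\setminus C)<t$, there is $x$ with $d(x,C)=t$ and $\|x-m\|\leqslant2t$.*

**Proof.** (i) Put $a_j=m+j(c_1-c_2)/(2n)$ for $|j|\leqslant n$. By symmetry, $|\langle u,a_j-m\rangle|\leqslant h$, which gives the first assertion.

Let $\phi_j=\max\{s:a_j+su\in C\}$. Then $0\leqslant\phi_j\leqslant2h$ and $\phi_0\leqslant h$, and $b_j=a_j+\phi_ju$ is a boundary point of $C$. By convexity, $\delta_j=\phi_j-(\phi_{j-1}+\phi_{j+1})/2\geqslant0$ for $|j|<n$. Moreover,

$$\sum_{|j|<n}(n-|j|)\delta_j=\phi_0-\frac{\phi_n+\phi_{-n}}2\leqslant h.$$

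The coefficients sum to $n^2$, so some $\delta_j$ is at most $h/n^2$. The chord $[b_{j-1},b_{j+1}]$, whose midpoint is $b_j-\delta_ju$, has the required properties.

(ii) Choose $x'\notin C$ with $\|x'-m\|<t$. Put $p=P_Cx'$ and $x=p+t(x'-p)/\|x'-p\|$. Then $P_Cx=p$ and $\|p-m\|<t$. □

## 3. Displacement and regularity of GAN operators

In this section, we show that an operator with exponent below two must move slowly wherever its fixed point set looks flat.

**Theorem 1.** *For every $G\in\mathcal G_\mu(C)$ and $x\in\mathcal H$,*

$$\|x-Gx\|\leqslant(4/\mu)^{\beta+1}\,\theta_C(x)^\beta\,d(x,C). \tag{8}$$

*In particular, $\mathcal G_\mu(C)=\{I\}$ if $C$ is not well-positioned.*

**Proof.** Assume that $t=\|x-Gx\|>0$. Put

$$u=\frac{x-Gx}{t},\qquad p=P_Cx,\qquad d=\|x-p\|,\qquad A=\frac\mu2\,t^{\lambda-1}.$$

By Lemma 1(i),

$$\langle u,x-c\rangle\geqslant A\|x-c\|^{2-\lambda}\quad\text{for all }c\in C. \tag{9}$$

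Define $R$ by $AR^{2-\lambda}=2d$. Taking $c=p$ shows that $R>d$. We claim that $\langle u,x-c\rangle\geqslant(d/R)\|x-c\|$ on $C$.

If $\|x-c\|\leqslant R$, the right side of (9) is at least $AR^{1-\lambda}\|x-c\|=(2d/R)\|x-c\|$.

Otherwise, choose $s\in(0,1)$ such that $c'=(1-s)p+sc$ satisfies $\|x-c'\|=R$. Since $\langle x-p,x-c\rangle\geqslant0$, we have $R\geqslant s\|x-c\|$. Applying (9) to $c'$ gives $2d\leqslant d+s\langle u,x-c\rangle$. Hence $\langle u,x-c\rangle\geqslant d/s\geqslant(d/R)\|x-c\|$.

This proves the claim, so $\theta_C(x)\geqslant d/R$. Consequently,

$$A=2dR^{\lambda-2}\leqslant2d^{\lambda-1}\theta_C(x)^{2-\lambda},$$

which is (8). The last assertion follows from Lemma 2(ii). □

**Lemma 4.** *Let $1\leqslant\lambda<2$, let $G\in\mathcal G_\mu(C)$, and let $m$ be the midpoint of a chord of $C$ of length $L>0$. If $Gx\neq x$, then*

$$\mu\|x-Gx\|^{\lambda-1}L^{2-\lambda}\leqslant4\|x-m\|.$$

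*In particular, for $\lambda>1$ and every $x$,*

$$\|x-Gx\|\leqslant(4/\mu)^{\beta+1}L^{-\beta}\|x-m\|^{\beta+1}. \tag{10}$$

**Proof.** Inequality (9) also holds for $\lambda=1$. Add its instances for the endpoints $c_1,c_2$ of the chord, and use $\|x-c_1\|^{2-\lambda}+\|x-c_2\|^{2-\lambda}\geqslant L^{2-\lambda}$. □

Recall that $G$ is *boundedly linearly regular* if, on each bounded set, $\|x-Gx\|$ is at least a positive multiple of $d(x,\operatorname{Fix}G)$. The conclusion $\lambda>1$ in the next theorem also follows from [9].

**Theorem 2.** *Let $\dim\mathcal H\geqslant2$, and let $G\neq I$ be GAN with exponent $\lambda\in(0,2)$ and have at least two fixed points. Then $\lambda>1$, and there is a bounded sequence $\{x_n\}$ such that*

$$0<d(x_n,\operatorname{Fix}G)\to0,\qquad\|x_n-Gx_n\|=O\big(d(x_n,\operatorname{Fix}G)^{1+\beta/2}\big).$$

*In particular, $G$ is not boundedly linearly regular.*

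**Proof.** Put $C=\operatorname{Fix}G$, and choose a unit vector $u$ such that $\langle u,\cdot\rangle$ is bounded above on $C$. If every chord is parallel to $u$, replace $u$ by an orthogonal unit vector. Lemma 3(i) now applies to some chord with $L>0$.

Put $t_n=(h+1)/n^2$. Lemma 3 gives a bounded sequence of midpoints $m_n$ of chords of length at least $L/n$, together with points $x_n$ such that $d(x_n,C)=t_n$ and $\|x_n-m_n\|\leqslant2t_n$.

If $\lambda\leqslant1$, we may assume that $\lambda=1$. Lemma 4 then gives $\mu L/n\leqslant8t_n$, which fails for large $n$. Thus $\lambda>1$, and (10) gives $\|x_n-Gx_n\|=O(n^\beta t_n^{\beta+1})=O(t_n^{1+\beta/2})$. □

## 4. A GAN substitute for the metric projection

In this section, we show that (8) is attained, up to a constant, by one operator at all points. We first construct a concave weight on $C$ and then use it to modify the squared distance to $C$.

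**Definition 4.** *A weight on $C$ is an upper semicontinuous concave function $\sigma\colon C\to[0,\infty)$ such that*

$$\sigma\Big(\frac{a_1+a_2}2\Big)^2\geqslant\sigma(a_1)\sigma(a_2)+\frac18\|a_1-a_2\|^2\quad\text{for all }a_1,a_2\in C. \tag{11}$$

Call a pair $(\ell,m)$ *admissible* if $m\in\mathcal H$, the function $\ell$ is continuous and affine, and $\ell(c)\geqslant2\|c-m\|$ on $C$. Such pairs exist when $C$ is well-positioned. For $a\in C$, put

$$\sigma_{\ell,m}(a)=\sqrt{\ell(a)^2-\|a-m\|^2},\qquad\sigma_C(a)=\inf_{(\ell,m)\text{ admissible}}\sigma_{\ell,m}(a).$$

Up to a constant factor, $-\log\sigma_{\ell,m}$ is the usual barrier of a second-order cone [11]. Inequality (11) is a two-point expression of its strong convexity.

**Lemma 5.** *Let $C$ be well-positioned. Then $\sigma_C$ is a weight, and so is $\sigma_{\ell,m}$ for every admissible pair. Moreover,*

$$\theta_C(x)\,\sigma_C(a)\leqslant2\|x-a\|\quad\text{for }x\notin C,\ a\in C. \tag{12}$$

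**Proof.** The function $\sigma_{\ell,m}$ is continuous. It is concave because the condition $\sqrt{s^2+\|a-m\|^2}\leqslant\ell(a)$ is convex in $(a,s)$.

Let $a\pm h\in C$, and write $\ell(a\pm h)=l\pm\eta$, $b=a-m$ and $s_\pm=\sigma_{\ell,m}(a\pm h)$. If $l=0$, then $a\pm h=m$, and (11) is trivial. Otherwise, we use

$$s_+^2-s_-^2=4(l\eta-\langle b,h\rangle),\qquad s_++s_-\leqslant2l,\qquad\|b\|\leqslant l/2.$$

These relations give $2|\eta|\leqslant|s_+-s_-|+\|h\|$, and so $2\eta^2\leqslant(s_+-s_-)^2+\|h\|^2$. Therefore

$$\sigma_{\ell,m}(a)^2=\frac{s_+^2+s_-^2}2-\eta^2+\|h\|^2\geqslant s_+s_-+\frac12\|h\|^2,$$

which is (11). Concavity, upper semicontinuity and (11) all pass to the infimum.

Finally, let $0<\theta<\theta_C(x)$, and choose $u$ with $\|u\|\leqslant1$ and $\langle u,x-c\rangle\geqslant\theta\|x-c\|$ on $C$. The pair given by $m=x$ and $\ell(c)=2\langle u,x-c\rangle/\theta$ is admissible. Hence $\sigma_C(a)\leqslant\ell(a)\leqslant2\|x-a\|/\theta$. □

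On $\mathcal H\times[0,\infty)$, define

$$N(y,\rho)=\frac{\|y\|^q}{q\rho^\beta},$$

with $N(0,0)=0$ and $N(y,0)=+\infty$ for $y\neq0$. For $\rho>0$, put $\xi=\|y\|/\rho$. Then

$$\nabla N(y,\rho)=(v,-w),\qquad v=\xi^\beta y,\qquad w=\frac\beta q\,\xi^q\rho. \tag{13}$$

At the origin, we set $\xi=0$, $v=0$ and $w=0$. This makes $\nabla N$ continuous on the cone $\mathcal K=\{(y,\rho):\|y\|\leqslant\rho\}$. Below, $\Delta$ denotes the value with index $1$ minus the value with index $2$.

**Lemma 6.** *The function $N$ is convex, lower semicontinuous and nonincreasing in $\rho$. For $(y_1,\rho_1),(y_2,\rho_2)\in\mathcal K$ with $\xi_1\geqslant\xi_2$, put*

$$Z=\|(\Delta y,\Delta\rho)\|,\qquad V=\|(\Delta v,\Delta w)\|,\qquad J=\langle\Delta v,\Delta y\rangle-\Delta w\,\Delta\rho.$$

*Then*

$$V\lesssim Z,\qquad V^2\lesssim\xi_1^\beta J,\qquad V^\lambda Z^{2-\lambda}\lesssim J. \tag{14}$$

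**Proof.** Since $q>2$, the function $N$ is $C^2$ for $\rho>0$. Its Hessian $A$ vanishes when $y=0$. For $y\neq0$ and $\zeta=(h,\eta)$, write $h=h_0y/\|y\|+h_\perp$ with $h_\perp\perp y$. Then

$$\langle A\zeta,\zeta\rangle=\xi^\beta\Big(\|h_\perp\|^2+(\beta+1)h_0^2-2\beta h_0\xi\eta+\frac{\beta(\beta+1)}{\beta+2}(\xi\eta)^2\Big).$$

The quadratic form in $(h_0,\xi\eta)$ has determinant $\beta/(\beta+2)>0$. Thus

$$\langle A\zeta,\zeta\rangle\asymp\xi^\beta(\|h\|^2+\xi^2\eta^2).$$

This proves convexity for $\rho>0$, and the values at $\rho=0$ give the lower semicontinuous extension. Monotonicity in $\rho$ is clear.

For $\xi\leqslant1$, we obtain $\xi^qI\lesssim A\lesssim\xi^\beta I$. Hence

$$\|A\zeta\|\lesssim\|\zeta\|,\qquad\|A\zeta\|^2\lesssim\xi^\beta\langle A\zeta,\zeta\rangle,\qquad\|A\zeta\|^\lambda\|\zeta\|^{2-\lambda}\lesssim\langle A\zeta,\zeta\rangle.$$

The third inequality follows from the second, from $\xi^q\|\zeta\|^2\lesssim\langle A\zeta,\zeta\rangle$, and from $\beta\lambda=q(2-\lambda)$.

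Take $\zeta=(\Delta y,\Delta\rho)$ and integrate along the segment joining the two points, on which $\xi\leqslant\xi_1$. Jensen's inequality gives (14). An endpoint at the origin is covered by continuity. □

Given a weight $\sigma$, define

$$F(x)=\inf_{a\in C,\ r\geqslant0}\Big\{N\big(x-a,\sigma(a)+r\big)+\frac{\beta}{2q}\,r^2\Big\}. \tag{15}$$

Formally setting $\lambda=2$ gives $F=\frac12d(\cdot,C)^2$ and $I-\nabla F=P_C$.

**Proposition 2.** *For every weight $\sigma$, the infimum in (15) is attained. The function $F$ is convex and differentiable, and both $F$ and $\nabla F$ vanish on $C$. The operator $\nabla F$ satisfies (5) with a constant $\kappa_0>0$ that depends only on $\lambda$. If $x\notin C$, every minimizer $(a,r)$ satisfies*

$$0<r\leqslant\|x-a\|,\qquad\nabla F(x)=\Big(\frac{\|x-a\|}{\sigma(a)+r}\Big)^{\beta}(x-a).$$

**Proof.** *Step 1: optimality conditions.* By Lemma 6 and Definition 4, the objective in (15) is proper, convex and lower semicontinuous. The function $\sigma$ has a continuous affine majorant. On a sublevel set of the objective, $r$ is bounded, and hence $\|x-a\|^q=O((1+\|a\|)^{q-2})$. Thus the sublevel sets are bounded, and a minimizer exists.

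Fix a minimizer $(a,r)$. Put $y=x-a$, $s=\sigma(a)$ and $\rho=s+r$, and define $\xi,v,w$ as in (13).

Suppose that $x\notin C$. Then $y\neq0$ and $\rho>0$. The derivative of the objective with respect to $r$ is $(\beta/q)(r-\xi^q\rho)$, which would be negative if $r=0$. Therefore $r=\xi^q\rho>0$. Since $r\leqslant\rho$, we obtain

$$\xi\leqslant1,\qquad r\leqslant\|y\|,\qquad w=\frac\beta q\,r. \tag{16}$$

For $c\in C$ and small $t>0$, minimality, concavity of $\sigma$ and monotonicity of $N$ give

$$N(y,\rho)\leqslant N\big(y-t(c-a),\ \rho+t(\sigma(c)-s)\big).$$

Differentiating at $t=0$ yields

$$\langle v,c-a\rangle+w(\sigma(c)-s)\leqslant0\quad\text{for all }c\in C. \tag{17}$$

If $x\in C$, the minimizer is $(x,0)$. Then $F(x)=0$, $v=0$ and $w=0$, so (16) and (17) remain valid.

*Step 2: comparison of two points.* Take $x_1,x_2$ and corresponding minimizers, numbered so that $\xi_1\geqslant\xi_2$. By (16), Lemma 6 applies. Put

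$$e=\sigma\Big(\frac{a_1+a_2}2\Big)-\frac{s_1+s_2}2\geqslant0.$$

Adding the two instances of (17) with $c=(a_1+a_2)/2$ gives

$$\langle\Delta v,\Delta a\rangle\geqslant2(w_1+w_2)e-\Delta w\,\Delta s.$$

We have $\Delta x=\Delta y+\Delta a$ and $\Delta s=\Delta\rho-\Delta r$. Also $\Delta w\,\Delta r\geqslant0$ by (16). Hence

$$\langle\Delta v,\Delta x\rangle\geqslant E:=J+2(w_1+w_2)e. \tag{18}$$

Next, (14) and (16) give $|\Delta r|\lesssim Z$, and so $|\Delta s|\lesssim Z$. By (11),

$$\frac18\|\Delta a\|^2\leqslant e^2+e(s_1+s_2)+\frac14(\Delta s)^2.$$

Since $s_1+s_2\leqslant2\rho_1+Z$, it follows that

$$\|\Delta x\|\lesssim M:=\max\{Z,\ \sqrt{e\rho_1},\ e\}. \tag{19}$$

We claim that $\|\Delta v\|^\lambda M^{2-\lambda}\lesssim E$. There are three cases.

- If $M=Z$, the claim follows from the third inequality in (14).
- If $M=\sqrt{e\rho_1}$, the second inequality in (14), together with (4) and (13), gives
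$$\|\Delta v\|^\lambda M^{2-\lambda}\lesssim J^{\lambda/2}(\xi_1^q\rho_1e)^{1-\lambda/2}\lesssim J+w_1e.$$
- If $M=e>0$, then $\rho_1\leqslant e$ and $\rho_2\leqslant\rho_1+Z\leqslant2e$. Thus $\|v_i\|^\lambda=\xi_i^q\rho_i^\lambda\lesssim w_ie^{\lambda-1}$ for $i=1,2$, and $\|\Delta v\|^\lambda M^{2-\lambda}\lesssim(w_1+w_2)e$.

By the claim, (18) and (19), the map $x\mapsto v(x)$ satisfies (5) with a constant depending only on $\lambda$, for any choice of minimizers. In particular, it is Lipschitz.

*Step 3: identification of the gradient.* Let $x\notin C$, $x'\in\mathcal H$, $a'\in C$ and $r'\geqslant0$. By convexity and (16), the objective for $x'$ at $(a',r')$ is at least

$$F(x)+\langle v,x'-x\rangle-\langle v,a'-a\rangle-w(\sigma(a')-s).$$

Hence (17) gives $F(x')\geqslant F(x)+\langle v(x),x'-x\rangle$. For $x\in C$, this inequality just says that $F\geqslant0$. Thus $F$ is convex, and

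$$0\leqslant F(x')-F(x)-\langle v(x),x'-x\rangle\leqslant\langle v(x')-v(x),x'-x\rangle\lesssim\|x'-x\|^2.$$

Therefore $\nabla F=v$. □

**Definition 5.** *If $C$ is well-positioned, let $F$ be given by (15) with $\sigma=\sigma_C$, and put*

$$\Pi_C=I-\tau\nabla F,\qquad\tau=(\kappa_0/2)^{\beta+1}.$$

*Otherwise, put $\Pi_C=I$.*

**Theorem 3.** *Let $1<\lambda<2$. There is $\gamma>0$, depending only on $\lambda$, with the following property. For every nonempty closed convex set $C\subsetneq\mathcal H$, we have $\Pi_C\in\mathcal G_1(C)$, and for all $x\in\mathcal H$ and $c\in C$,*

$$\|\Pi_Cx-c\|^2\leqslant\|x-c\|^2-2\gamma\,\theta_C(x)^\beta d(x,C)^2, \tag{20}$$

$$\|x-\Pi_Cx\|\geqslant d(x,C)-d(\Pi_Cx,C)\geqslant\gamma\,\theta_C(x)^\beta d(x,C). \tag{21}$$

*Consequently, $\|x-Gx\|\lesssim\mu^{-\beta-1}\|x-\Pi_Cx\|$ for every $G\in\mathcal G_\mu(C)$ and every $x$.*

**Proof.** If $C$ is not well-positioned, the assertions follow from Lemma 2(ii) and Theorem 1. Otherwise, $T=\tau\nabla F$ satisfies (5) with $\kappa=2$, so $\Pi_C\in\mathcal G_1(C)$ by Lemma 1(ii). That lemma and the convexity of $F$ also give

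$$\|x-c\|^2-\|\Pi_Cx-c\|^2=2\langle Tx,x-c\rangle-\|Tx\|^2\geqslant\langle Tx,x-c\rangle\geqslant\tau F(x).$$

Let $x\notin C$, and let $(a,r)$ be a minimizer in (15). By (12) and Proposition 2,

$$\sigma_C(a)+r\leqslant\frac{3\|x-a\|}{\theta_C(x)}.$$

Therefore $F(x)\geqslant q^{-1}(\theta_C(x)/3)^\beta d(x,C)^2$. This proves (20) with $2\gamma=\tau3^{-\beta}/q$. Taking $c=P_Cx$ gives (21), and Theorem 1 gives the last assertion. □

We can now prove (3) for every $\mu$.

**Corollary.** *For $1<\lambda<2$, $\mu>0$ and $x\in\mathcal H$,*

$$\sup_{G\in\mathcal G_\mu(C)}\|x-Gx\|\asymp\min\{1,\mu^{-\beta-1}\theta_C(x)^\beta\}\,d(x,C).$$

*One operator in $\mathcal G_\mu(C)$ gives the lower bound for all $x$.*

**Proof.** Put $d=d(x,C)$, which we may assume to be positive. The upper bound follows from (8) and $\|x-Gx\|\leqslant2d$. For $\mu\geqslant1$, the operator $I-\mu^{-\beta-1}(I-\Pi_C)$ belongs to $\mathcal G_\mu(C)$ by Lemma 1(ii), and (21) gives the lower bound.

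For $\mu<1$, take $\Pi_C^n$ with $n=\lfloor\mu^{-\beta-1}\rfloor$. Summing (2) along two orbits and applying Hölder's inequality shows that it is $n^{1-\lambda}$-GAN, where $n^{1-\lambda}\geqslant\mu$.

Put $x_j=\Pi_C^jx$. If $\|x_j-x\|\leqslant d/2$ for all $j<n$, then $d(x_j,C)\geqslant d/2$, and $\theta_C(x_j)\geqslant\theta_C(x)/3$ by Lemma 2(i). Thus (21) gives $d-d(x_n,C)\gtrsim n\theta_C(x)^\beta d$. Otherwise, (8) and (21) give

$$d/2\leqslant\sum_{j<n}\|x_{j+1}-x_j\|\lesssim d-d(x_n,C).$$

In both cases, it remains to use $\|x-x_n\|\geqslant d-d(x_n,C)$. □

**Theorem 4.** *Let $\dim\mathcal H\geqslant2$, let $C\subsetneq\mathcal H$ be nonempty, closed and convex, and let $\lambda>0$. A GAN operator with exponent $\lambda$ and fixed point set $C$ exists exactly in the following cases:*

*(i) $\lambda\leqslant1$ and $C$ is a singleton;*

*(ii) $1<\lambda<2$ and $C$ is well-positioned;*

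*(iii) $\lambda\geqslant2$.*

**Proof.** For $\lambda\leqslant1$, necessity follows from Theorem 2, and constant maps satisfy (2) with $\mu=1$. For $1<\lambda<2$, necessity follows from Theorem 1. If $C$ is well-positioned, then $\operatorname{Fix}\Pi_C=C$ by (21) and Lemma 2(ii). For $\lambda\geqslant2$, take $P_C$. □

**Example.** Every bounded $C$ is well-positioned, and so is every $C\subset\mathbb R^n$ that contains no line. The positive cone of $\ell^2$ contains no line, but it is not well-positioned. Indeed, (7) fails for the standard basis vectors $c=e_n$ with $n$ large, after multiplying them by any constant larger than $(\|g\|+1)\|m\|$. Hence the identity is the only GAN operator with exponent below two that fixes this cone.

## 5. Convergence rates and the split feasibility problem

In this section, we turn the displacement estimates into convergence rates. We begin with one bounded constraint set. The lower bound allows a different operator at every step.

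**Theorem 5.** *Let $1<\lambda<2$ and $\dim\mathcal H\geqslant2$. Let $C$ have diameter $D\in(0,\infty)$, and let $0<\varepsilon\leqslant D/2$. Then $\frac12\sqrt{D\varepsilon}\leqslant\omega_C(\varepsilon)\leqslant D$, and the following statements hold.*

*(i) If $d(z_0,C)\leqslant D$ and $z_{k+1}=\Pi_Cz_k$, then $d(z_k,C)\leqslant\varepsilon$ for some*

$$k\lesssim\big(\omega_C(\varepsilon)/\varepsilon\big)^\beta.$$

*(ii) There is $z_0$ with $d(z_0,C)\leqslant D$ such that, for every $\mu>0$ and every iteration $z_{k+1}=G_kz_k$ with $G_k\in\mathcal G_\mu(C)$, the inequality $d(z_k,C)\leqslant\varepsilon$ implies*

$$k\gtrsim\mu^{\beta+1}\big(\omega_C(\varepsilon)/\varepsilon\big)^\beta.$$

**Proof.** Write $\omega=\omega_C(\varepsilon)$. Clearly $\omega\leqslant D$. In Lemma 3(i), let $t\geqslant\max\{h,\varepsilon\}$ and take $n=\lceil\sqrt{t/\varepsilon}\,\rceil$. We obtain

$$L\leqslant R(t):=2\omega\sqrt{t/\varepsilon}. \tag{22}$$

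Apply this with $t=D$ to an arbitrary chord, choosing $u$ orthogonal to it. This gives $D\leqslant R(D)$, that is, $\omega\geqslant\frac12\sqrt{D\varepsilon}$. It also follows that $t\leqslant R(t)$ for $\varepsilon\leqslant t\leqslant D$.

(i) Suppose that $t=d(x,C)\in[\varepsilon,D]$, and put $p=P_Cx$ and $\nu=(x-p)/t$. For $c\in C$, let $s=\langle\nu,p-c\rangle\geqslant0$.

If $s\leqslant2t$, apply Lemma 3(i) to $[p,c]$ with $u=\nu$ and $h=s/2$. By (22), $\|p-c\|\leqslant R(t)+2t\leqslant3R(t)$. If $s>2t$, apply this bound to $p+(2t/s)(c-p)$. In both cases,

$$\|x-c\|\leqslant t+3R(t)\Big(1+\frac st\Big)\leqslant\frac{4R(t)}t\,\langle\nu,x-c\rangle.$$

Hence $\theta_C(x)\geqslant\sqrt{t\varepsilon}/(8\omega)$.

The numbers $t_k=d(z_k,C)$ are nonincreasing. If $t_k>\varepsilon$, then (21) and (6), with exponent $\beta/2$, give

$$\varepsilon^{-\beta/2}>t_k^{-\beta/2}\geqslant k\,\frac{\beta\gamma}2\Big(\frac{\sqrt\varepsilon}{8\omega}\Big)^\beta.$$

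Thus $k\lesssim(\omega/\varepsilon)^\beta$. Since $\omega/\varepsilon\geqslant1/2$, one further step is absorbed in the constant.

(ii) Choose a chord of length at least $\omega/2$ whose midpoint $m$ lies within $\varepsilon$ of $\mathcal H\setminus C$. Lemma 3(ii) gives $z_0$ with $d(z_0,C)=2\varepsilon$ and $\|z_0-m\|\leqslant4\varepsilon$. By nonexpansiveness, $\|z_k-m\|\leqslant4\varepsilon$ for all $k$. Hence (10) gives

$$\|z_{k+1}-z_k\|\lesssim\mu^{-\beta-1}\omega^{-\beta}\varepsilon^{\beta+1}.$$

The iterates must travel a distance of at least $\varepsilon$, and the assertion follows. □

**Remark.** For fixed $\mu$ and bounded $C$, the optimal number of iterations therefore has order $\varepsilon^{-\beta}$ if the boundary of $C$ contains a segment, and order $\varepsilon^{-\beta/2}$ if $C$ is a ball. (For $\mu>1$, use the relaxation of $\Pi_C$ from the Corollary. By convexity of $d(\cdot,C)$, it satisfies (21) with $\gamma\mu^{-\beta-1}$ in place of $\gamma$.) Under the assumptions of Theorem 5, no set has a smaller order than a ball.

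We now return to (1), with $C\neq\mathcal H_1$, $Q\neq\mathcal H_2$ and $S=C\cap B^{-1}(Q)\neq\varnothing$. The CQ method for operators $G_1,G_2$ is

$$z_{k+1}=G_1\mathcal L\{G_2\}z_k,\qquad\mathcal L\{G_2\}=I-\|B\|^{-2}B^*(I-G_2)B.$$

Part (i) below follows the usual route from a Hölder error bound to a rate; compare [5].

**Theorem 6.** *Let $1<\lambda<2$, and let $\{z_k\}$ be generated by the CQ method.*

*(i) Let $C$ and $Q$ be well-positioned, $G_1=\Pi_C$ and $G_2=\Pi_Q$. Assume that on each bounded set there is a constant $K$ such that*

$$d(x,S)\leqslant K\big(d(x,C)+d(Bx,Q)\big). \tag{23}$$

*Then $z_k$ converges in norm to some $z\in S$, and $\|z_k-z\|=O(k^{-1/\beta})$.*

*(ii) Let $G_1\in\mathcal G_\mu(C)$ and $G_2\in\mathcal G_\mu(Q)$ be arbitrary. Suppose that $z_k\to z\in S$ in norm, that $z$ is not an extreme point of $C$, and that $Bz$ is not an extreme point of $Q$. Then either $z_k=z$ for all large $k$, or*

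$$\liminf_{k\to\infty}k^{1/\beta}\|z_k-z\|>0.$$

**Proof.** Put $z_k'=\mathcal L\{G_2\}z_k$. For $s\in S$, expanding the square gives

$$\|z_k'-s\|^2\leqslant\|z_k-s\|^2-\|B\|^{-2}\big(\|Bz_k-Bs\|^2-\|G_2Bz_k-Bs\|^2\big). \tag{24}$$

Hence $\|z_{k+1}-s\|\leqslant\|z_k'-s\|\leqslant\|z_k-s\|$. Below, the constants $b_i>0$ are independent of $k$ and $s$.

(i) By Lemma 2, on each bounded set $\theta_C$ is at least a positive multiple of $d(\cdot,C)$, and likewise for $Q$. Thus (20) and (24) yield

$$\|z_{k+1}-s\|^2\leqslant\|z_k-s\|^2-b_1\big(d(z_k',C)^q+d(Bz_k,Q)^q\big).$$

Also $\|z_k-z_k'\|\leqslant2d(Bz_k,Q)/\|B\|$. Take $s=P_Sz_k$ and use (23). For $t_k=d(z_k,S)$, we get $t_{k+1}\leqslant t_k(1-b_2t_k^\beta)$. By (6), $t_k=O(k^{-1/\beta})$, and Proposition 1 applies.

(ii) The points $z$ and $Bz$ are midpoints of nondegenerate chords of $C$ and $Q$. Put $t_k=\|z_k-z\|$. Applying (10) to $G_2$ and to $G_1$ gives

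$$\|z_k-z_k'\|+\|z_k'-z_{k+1}\|\leqslant b_3t_k^{\beta+1}.$$

Thus $t_{k+1}\geqslant t_k(1-b_3t_k^\beta)$. If no $t_k$ vanishes, then $t_{k+1}^{-\beta}\leqslant t_k^{-\beta}+b_4$ for large $k$, which proves the assertion. □

**Remark.** The order in (i) is attained. Take $B=I$, and let $C=Q$ be a planar segment with midpoint $m$. By symmetry, an orbit that starts on the perpendicular bisector stays there and converges to $m$. If it starts close to $m$, but not at $m$, then (10) shows that it never reaches $m$. Hence (ii) applies.

**Remark.** Theorem 6 does not require $\mathcal L\{G_2\}$ to have exponent $\lambda$. If $\ker B\neq\{0\}$, this operator fixes a line, so it has exponent below two only if it is the identity. The preservation of the exponent stated in [8, Section 4] therefore needs a restriction on $B$ when $\lambda<2$, as $G_2=0$ and $B=\operatorname{diag}(1,0)$ show.

## 6. Matrix completion

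In this section, we apply the results to the constraint sets used in [8]. Matrices carry the Frobenius norm. Let $\mathcal D$ be the affine set of matrices that agree with the observed entries. We assume that it is neither a point nor the whole space.

### 6.1. The nuclear norm ball

Let $\mathcal C=\{A\in\mathbb R^{n\times m}:\|A\|_*\leqslant r\}$, where $n,m\geqslant2$ and $r>0$. This set has diameter $2r$, and its boundary contains the segment $[rE_{11},rE_{22}]$, where $E_{ij}$ are the matrix units. Hence $\sqrt2\,r\leqslant\omega_{\mathcal C}(\varepsilon)\leqslant2r$. By Theorem 5, for $\mu=1$ and $\varepsilon\leqslant r$, the optimal worst-case number of iterations from distance at most $2r$ is comparable to $(r/\varepsilon)^\beta$, uniformly in $n$ and $m$.

The set $\mathcal D$ contains a line, so it is not the fixed point set of any GAN operator with exponent below two. Moreover, projections are linearly regular, so Theorem 2 shows that neither $P_{\mathcal C}$ nor $P_{\mathcal D}$ has such an exponent. The exponent $1$ assigned to them in [8, Section 6.1] should thus be $2$, which agrees with the rate $o(k^{-1/2})$ reported there.

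### 6.2. The positive semi-definite cone

We now work with symmetric $n\times n$ matrices, and let $\mathcal C$ be the positive semi-definite cone. Since $\operatorname{tr}A\geqslant\|A\|$ on $\mathcal C$, the cone is well-positioned, and

$$\sigma(A)=\sqrt{4(\operatorname{tr}A)^2-\|A\|^2}$$

is a weight by Lemma 5. This explicit weight can replace $\sigma_{\mathcal C}$.

**Proposition 3.** *For the positive semi-definite cone, Theorem 3 remains valid when $F$ is defined by the weight $\sigma$, with $\gamma$ independent of $n$. Evaluating the resulting operator requires one eigendecomposition and one convex minimization in $n+1$ real variables.*

**Proof.** Let $A=\sum_i\alpha_iU_i\in\mathcal C$ be a spectral decomposition into rank-one orthogonal projections, with $t=\operatorname{tr}A>0$. Then $A$ is the convex combination of $0$ and the matrices $2tU_i$ with coefficients $1/2$ and $\alpha_i/(2t)$. For every admissible pair $(\ell,M)$,

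$$\ell(A)\geqslant\|M\|+\sum_i\frac{\alpha_i}t\,\|2tU_i-M\|\geqslant2t\geqslant\sigma(A).$$

Since $\sigma_{\ell,M}\geqslant(\sqrt3/2)\,\ell$ on $\mathcal C$, we obtain $\sigma\leqslant(2/\sqrt3)\,\sigma_{\mathcal C}$. The proof of Theorem 3 therefore applies with $4$ in place of $3$.

To evaluate (15) at $X$, work in an orthonormal eigenbasis of $X$. Replacing $A$ by its diagonal part preserves positivity and the trace, and increases neither $\|A\|$ nor $\|X-A\|$. It therefore suffices to minimize over $r$ and the $n$ diagonal entries. Proposition 2 then gives $\nabla F(X)$. □

To represent the data constraint, replace $\mathcal D$ by the bounded set $\mathcal D_R=\{A\in\mathcal D:\|A\|\leqslant R\}$. Suppose that $\mathcal D_R$ contains a positive definite matrix. Then it meets the interior of $\mathcal C$, which implies (23) with $B=I$ [4, Section 5]. By Theorem 6(i), the CQ method with $\Pi_{\mathcal C}$ and $\Pi_{\mathcal D_R}$ converges to a completion with error $O(k^{-(\lambda-1)/(2-\lambda)})$.

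A nonzero completion of norm less than $R$ is an extreme point of neither set. By Theorem 6(ii), no CQ iteration with GAN operators of exponent $\lambda$ fixing these two sets can approach such a completion at a better order, unless it reaches it in finitely many steps.
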